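\documentclass[journal]{IEEEtran}
\usepackage{amsthm}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{The Optimal Rate of Unconditionally Stable Linear Algorithms for Distributed Optimization Over Switching Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we determine how fast a linear distributed optimization algorithm can be if it must remain stable on every switching undirected network, however poorly connected. The costs are smooth and strongly convex with condition number $\kappa$, each graph lasts at least $\tau$ rounds, and speed is measured in the worst case over graphs with spectral gap at least $1/\chi$. Let $\Lambda=\sinh^2(\tau\artanh\chi^{-1/2})$. First, we give an accelerated algorithm whose agents are input feedforward passive. Then, we equip it with a mixing mechanism that sends at most $\tau$ vectors per round and does not need the switching instants. Next, we prove a converse for all linear algorithms whose coefficients do not depend on the network, with no limit on memory, message size or local computation. Together, the two results show that the optimal number of rounds per digit of accuracy is $\Theta(\tau\kappa/\Lambda)$ whenever $\Lambda\le\sqrt\kappa$. For these algorithms, arbitrary switching therefore rules out acceleration, and for fixed $\chi$ the exponent of $\kappa$ reaches $1/2$ only at a dwell time logarithmic in $\kappa$. Finally, we evaluate the bounds on an example.
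\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} distributed optimization, a group of agents minimizes the sum of their private costs by exchanging information with neighbors. Many algorithms converge linearly when the costs are smooth and strongly convex, both in discrete time \cite{extra,diging,nids,svl} and in continuous time \cite{kia,lch}. Their speed is governed by the condition number $\kappa$ of the costs and the inverse spectral gap $\chi$ of the network.

One line of work seeks parameters that are safe on every network, since an agent can rarely check a global spectral condition. The work \cite{nids} obtains network-independent stepsizes on fixed undirected graphs, but \cite{svl} constructs a switching sequence that destabilizes this algorithm. The work \cite{lch} uses input feedforward passivity (IFP) to prove convergence over jointly connected balanced digraphs under a condition on degrees. Li, Su and Liu \cite{lsl} bring this approach to discrete time and event-triggered communication. Their stepsize does not depend on the network size, and they impose no dwell time. None of these algorithms is accelerated.

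Another line of work seeks the best rate when $\chi$ is known. The optimal number of rounds per digit is $\Theta(\sqrt{\kappa\chi})$ on fixed undirected graphs \cite{scaman} and $\Theta(\chi\sqrt\kappa)$ under arbitrary switching \cite{adom,accgt}. Slowly varying networks are studied in \cite{metelev}. Recently, \cite{wave} recovers the fixed-graph complexity under sufficiently slow variation. These guarantees hold as long as the network respects the assumed spectral gap. It is natural to ask whether an algorithm can be accelerated on good switching networks and remain stable on all others. To our knowledge, the existing bounds do not decide this.

In this work, we answer the question for linear algorithms over undirected graphs with dwell time $\tau$. We call an algorithm unconditionally stable if its gain is bounded, for each network size, without any assumption on the spectral gap. For $\chi>1$, define
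\begin{equation}\label{eq:Lambda}
\Lambda=\sinh^2(\tau\alpha),\qquad \alpha=\artanh\frac1{\sqrt\chi}.
\end{equation}
We show that the best unconditionally stable linear algorithm needs $\Theta(\tau\kappa/\Lambda)$ rounds per digit whenever $\Lambda\le\sqrt\kappa$, with absolute constants (Theorem~\ref{thm:main}). This is $\Theta(\kappa\chi)$ for $\tau=1$ and $\chi\ge2$, so stability costs a factor $\sqrt\kappa$ relative to \cite{adom}. For fixed $\chi$ and large $\kappa$, the exponent of $\kappa$ falls linearly from $1$ to $1/2$ as $\tau$ grows to $\ln\kappa/(4\alpha)$, which is about $\frac14\sqrt\chi\ln\kappa$. The optimum is attained by IFP agents. The converse already holds for scalar quadratic costs. It does not cover nonlinear rules, such as event triggers or the adaptive stepsizes of \cite{kuruzov}.

\section{Preliminaries}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\one$ for the all-ones vector and $J=\one\one^T/N$. A vector without an agent index stacks the vectors of all agents. An $N\times N$ matrix acts on it through the Kronecker product with an identity, which we omit. A superscript $+$ denotes the next iterate. The Chebyshev polynomial of degree $\tau$ is $T_\tau$. Since $\cosh2\alpha=\frac{\chi+1}{\chi-1}$,
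\begin{equation}\label{eq:cheb}
T_\tau\Big(\frac{\chi+1}{\chi-1}\Big)=1+2\Lambda .
\end{equation}

\subsection{Convex Analysis}
If $f:\mathbb R^m\to\mathbb R$ is $\mu$-strongly convex with $l$-Lipschitz gradient, then $f(y)-f(x)-\nabla f(x)^T(y-x)$ lies between $\frac\mu2\|y-x\|^2$ and $\frac l2\|y-x\|^2$. The conjugate of a differentiable convex function $\varphi$ is $\varphi^*(z)=\sup_y\{y^Tz-\varphi(y)\}$. The Fenchel--Young inequality states that $\varphi(y)+\varphi^*(z)\ge y^Tz$, with equality when $z=\nabla\varphi(y)$.

\subsection{Communication Network and Graph Theory}
In round $k=0,1,\ldots$, the agents $1,\ldots,N$ communicate over an undirected graph with weights $a_{ij}(k)=a_{ji}(k)\ge0$ and Laplacian $L(k)$. A graph is \emph{normalized} if the eigenvalues of its Laplacian lie in $[0,1]$. Weighted degrees at most $1/2$ are sufficient for this. A normalized graph is \emph{$\chi$-connected} if the second smallest eigenvalue is at least $1/\chi$. A graph sequence has \emph{dwell time} $\tau$ if every round belongs to $\tau$ consecutive rounds with the same Laplacian.

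\subsection{Passivity}
A discrete-time system with input $u$ and output $y$ is IFP($\nu$) if it has a storage function $V\ge0$ with $V^+-V\le u^Ty-\nu\|u\|^2$ along all trajectories.

\subsection{Problem Formulation}
The agents seek the minimizer $x^*$ of $\sum_{i=1}^Nf_i(\mathrm x)$ over $\mathrm x\in\mathbb R^m$. Throughout, $0<\mu<l$, $\chi>1$ and the integer $\tau\ge1$ are given, and $\kappa=l/\mu$.

\begin{assumption}\label{ass:cost}
Every $f_i$ is $\mu$-strongly convex, and $\nabla f_i$ is $l$-Lipschitz.
\end{assumption}
\begin{assumption}\label{ass:graph}
The graphs are undirected and normalized, and their sequence has dwell time $\tau$.
\end{assumption}

Let $\hat x_i(k)$ be the estimate of agent $i$ after $k$ rounds. We measure errors relative to
\[
R=\frac1\mu\Big(\sum_{i=1}^N\|\nabla f_i(0)\|^2\Big)^{1/2}.
\]
Strong convexity gives $\|\one\otimes x^*\|\le R$. For a given algorithm, we define two worst-case quantities under Assumptions~\ref{ass:cost} and~\ref{ass:graph}.
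\begin{itemize}
\item The \emph{error} $e(k)$ is the least number such that $\|\hat x(k)-\one\otimes x^*\|\le e(k)R$ for all $N$, all costs and all sequences of $\chi$-connected graphs.
\item The \emph{gain} $M_N(k)$ is the least number $M\ge1$ such that $\|\hat x(k)\|\le MR$ for all costs and all graph sequences on $N$ agents.
\end{itemize}

\begin{definition}
The \emph{rate} of an algorithm is $r=\liminf_{k\to\infty}\frac1k\ln\frac1{e(k)}$. The algorithm is \emph{unconditionally stable} if $\sup_kM_N(k)<\infty$ for every $N$.
\end{definition}

\begin{definition}\label{def:linear}
An algorithm is \emph{linear} if, on scalar costs $f_i(\mathrm x)=\frac12h_i\mathrm x^2-b_i\mathrm x$, it takes the form
\begin{equation}\label{eq:linear}
\begin{aligned}
\xi_i(k+1)&=A_k(h_i)\xi_i(k)\\
&\quad+B_k(h_i)\sum_{j}a_{ij}(k)\big(\xi_j(k)-\xi_i(k)\big),
\end{aligned}
\end{equation}
with $\xi_i(0)=E(h_i)b_i$ and $\hat x_i(k)=C_k(h_i)\xi_i(k)$. The real matrices $A_k,B_k,C_k,E$ may depend arbitrarily on $h_i,\mu,l,\chi,\tau$, and their sizes may grow with $k$. They do not depend on $N$, on the agent's index or on the graphs.
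\end{definition}

Our aim is to find $r^*$, the supremum of the rates of unconditionally stable linear algorithms. One digit of accuracy takes $(\ln10)/r^*$ rounds.

\begin{remark}
Definition~\ref{def:linear} is a distributed version of the oblivious algorithms of \cite{as}. It allows momentum, stepsize schedules, scheduled restarts, repeated gossip steps and exact local minimization. With the parameters fixed in advance, it includes the discrete-time algorithm of \cite{lsl} without triggering, as well as the methods of \cite{extra,diging,nids,svl,adom} for undirected graphs. The bound on the gain may grow arbitrarily with $N$.
\end{remark}

\section{Accelerated Algorithm}
\subsection{IFP-based Agents}
Let $\theta=1/(1+\sqrt\kappa)$. Agent $i$ has states $x_i,y_i,z_i\in\mathbb R^m$ and input $u_i$. One iteration is
\begin{subequations}\label{eq:alg}
\begin{align}
w_i&=(1-\theta)y_i+\theta x_i, & g_i&=\nabla f_i(w_i)-\mu w_i,\\
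p_i&=x_i-\tfrac\theta\mu(g_i-z_i), & x_i^+&=p_i+u_i,\label{eq:algx}\\
y_i^+&=(1-\theta)y_i+\theta x_i^+, & z_i^+&=(1-\theta)z_i+\theta g_i.
\end{align}
\end{subequations}
The initial values are $y_i=0$, $z_i=\nabla f_i(0)$ and $x_i=-z_i/\mu$. The agents are coupled through
\begin{equation}\label{eq:input}
u=(\Pi-I)p,
\end{equation}
where the mixing matrix $\Pi$ may change at every iteration. The updates of $w_i$ and $y_i$ follow the form of Nesterov's method in \cite{at}. The analysis of gradient steps through conjugate functions follows the viewpoint of \cite{lz}.

Let $z_i^*=\nabla f_i(x^*)-\mu x^*$. The prefix $\Delta$ denotes the deviation of $x_i,y_i,w_i,p_i$ from $x^*$ and of $z_i,g_i$ from $z_i^*$. Define
\begin{align*}
\varphi_i(y)&=f_i(x^*+y)-f_i(x^*)-\nabla f_i(x^*)^Ty-\tfrac\mu2\|y\|^2,\\
\Gamma_i(y,z)&=\varphi_i(y)+\varphi_i^*(z)-y^Tz .
\end{align*}
Then $\varphi_i$ is convex, $0\le\varphi_i(y)\le\frac l2\|y\|^2$, and $\varphi_i^*,\Gamma_i\ge0$. Moreover, $\Delta g_i=\nabla\varphi_i(\Delta w_i)$. Each $\Delta z_i$ is a convex combination of gradients of $\varphi_i$, so $\varphi_i^*(\Delta z_i)$ is finite. We use the two nonnegative functions
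\begin{align*}
V_i&=\tfrac\mu2\|\Delta x_i\|^2+\varphi_i^*(\Delta z_i)+\Gamma_i(\Delta y_i,\Delta z_i),\\
U_i&=\tfrac\mu2\|\Delta x_i\|^2+\varphi_i^*(\Delta z_i)+\varphi_i(\Delta y_i).
\end{align*}

\begin{lemma}\label{lem:ifp}
Let $S_i=\mu u_i^T\Delta x_i^+-\frac{\theta\mu}2\|x_i^+-x_i\|^2$. Under Assumption~\ref{ass:cost},
\begin{align}
V_i^+-V_i&\le S_i-\theta\Gamma_i(\Delta y_i,\Delta z_i),\label{eq:V}\\
U_i^+-U_i&\le S_i+\theta\Delta z_i^T\Delta x_i^+\nonumber\\
&\quad-\theta\varphi_i(\Delta y_i)-\theta\varphi_i^*(\Delta z_i).\label{eq:U}
\end{align}
In particular, \eqref{eq:alg} is IFP($-1$) from $u_i$ to $\Delta p_i$ with storage function $V_i/\mu$.
\end{lemma}
\begin{proof}
We drop the index $i$ and the prefix $\Delta$. Put
\[
D=\Gamma(y^+,g)=\varphi(y^+)-\varphi(w)-g^T(y^+-w)\ge0 .
\]
Since $y^+-w=\theta(x^+-x)$ and $l\theta^2=\mu(1-\theta)^2$, we have $(1+\theta)D\le(1-\theta)\frac\mu2\|x^+-x\|^2$. Hence \eqref{eq:algx} gives
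\begin{align*}
&\tfrac\mu2\|x^+\|^2-\tfrac\mu2\|x\|^2\\
&\quad=\mu u^Tx^+-\theta(g-z)^Tx^+-\tfrac\mu2\|x^+-x\|^2\\
&\quad\le S-\theta(g-z)^Tx^+-(1+\theta)D .
\end{align*}
Next, $\varphi(y^+)=g^Ty^+-\varphi^*(g)+D$ and $\varphi(y)\ge g^Ty-\varphi^*(g)$. These relations and the convexity of $\varphi^*$ yield
\begin{align*}
\varphi(y^+)&\le(1-\theta)\varphi(y)+\theta g^Tx^+-\theta\varphi^*(g)+D,\\
\varphi^*(z^+)&\le(1-\theta)\varphi^*(z)+\theta\varphi^*(g).
\end{align*}
Adding the three estimates, we obtain
\begin{equation}\label{eq:Ustrong}
U^+-U\le S+\theta z^Tx^+-\theta\varphi(y)-\theta\varphi^*(z)-\theta D,
\end{equation}
which implies \eqref{eq:U}. The function $\Gamma$ is nonnegative and convex in its second argument, so $\Gamma(y^+,z^+)\le\Gamma(y^+,z)+\theta D$. Therefore $V^+\le U^++\varphi^*(z)-z^Ty^++\theta D$, while $V=U+\varphi^*(z)-z^Ty$. It follows that
\[
V^+-V\le U^+-U+\theta D-\theta z^T(x^+-y),
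\]
and \eqref{eq:Ustrong} gives \eqref{eq:V}. The last claim follows from $x^+=p+u$.
\end{proof}

\begin{lemma}\label{lem:conv}
Let Assumption~\ref{ass:cost} hold and let $q\ge0$. Suppose that every mixing matrix satisfies $\Pi\one=\one$, $\one^T\Pi=\one^T$ and
\begin{equation}\label{eq:sector}
(\Pi p)^T(p-\Pi p)\ge q\|(I-J)\Pi p\|^2\quad\text{for all }p .
\end{equation}
Then, after $n$ iterations of \eqref{eq:alg} and \eqref{eq:input},
\[
\|\Delta x\|\le2\sqrt\kappa\,(1+c)^{-n/2}R,\qquad c=\frac{\min\{q,\sqrt\kappa\}}{4\kappa}.
\]
\end{lemma}
\begin{proof}
Write $\bar x=J\Delta x$ and $x_\perp=(I-J)x$. Since $\sum_iu_i=0$, condition \eqref{eq:sector} gives $u^T\Delta x^+\le-q\|x_\perp^+\|^2$. Also, $\sum_i(\mu x_i+z_i)$ remains zero and $\sum_i(\mu x^*+z_i^*)=0$. Thus $J\Delta z=-\mu\bar x$. Applying the Fenchel--Young inequality to $\Delta z_i$ and $2x_{\perp,i}^+$, we get
\begin{align}
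\Delta z^T\Delta x^+&=\Delta z^Tx_\perp^+-\mu\bar x^T\bar x^+\nonumber\\
&\le\tfrac12\textstyle\sum_i\varphi_i^*(\Delta z_i)+l\|x_\perp^+\|^2\nonumber\\
&\quad-\tfrac\mu2\|\bar x^+\|^2+\tfrac\mu2\|x^+-x\|^2.\label{eq:cross}
\end{align}
Let $\beta=2c/\theta$. It lies in $[0,1]$ because $\theta\ge1/(2\sqrt\kappa)$. Write $\sum_i((1-\beta)V_i+\beta U_i)=\mathcal A+\mathcal B$, where
\[
\mathcal A=\tfrac\mu2\|\Delta x\|^2,\qquad
\mathcal B=\textstyle\sum_i\big(\varphi_i^*+(1-\beta)\Gamma_i+\beta\varphi_i\big).
\]
By \eqref{eq:V}, \eqref{eq:U}, \eqref{eq:cross} and $\theta\ge c$, the increment of $\mathcal A+\mathcal B$ is at most
\[
-(\mu q-2cl)\|x_\perp^+\|^2-c\mu\|\bar x^+\|^2-c\mathcal B\le-c\mathcal A^+-c\mathcal B ,
\]
where we used $\mu q\ge4cl$. Consequently,
\[
(1+c)\mathcal A^++\mathcal B^+\le\mathcal A+(1-c)\mathcal B\le\frac{(1+c)\mathcal A+\mathcal B}{1+c}.
\]
Initially $\|x\|=R$, so $\mathcal A\le2\mu R^2$. Initially we also have $\Gamma_i=0$, so $\mathcal B\le\Delta y^T\Delta z\le(l-\mu)R^2$. Hence $\mathcal A\le2lR^2(1+c)^{-n}$ after $n$ iterations.
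\end{proof}

\subsection{Mixing Mechanism}
Condition \eqref{eq:sector} with $q=0$ holds for every symmetric $\Pi$ with eigenvalues in $[0,1]$. As in \cite{scaman}, we improve the mixing by a Chebyshev polynomial. We take $\Pi=Q(L)$, where
\begin{equation}\label{eq:Q}
Q(\lambda)=\frac{1+T_\tau\big(\frac{\chi+1-2\chi\lambda}{\chi-1}\big)}{2(1+\Lambda)} .
\end{equation}
If the graph switches during the usual recursion for $Q(L)p$, the resulting matrix need not satisfy \eqref{eq:sector}. The following identity cancels the effect of a switch without locating it.

\begin{lemma}\label{lem:switch}
Let Assumption~\ref{ass:graph} hold, let $k_0\ge\tau-1$ and put $W_j=I-L(k_0+j)$ for $|j|<\tau$. Define $X_0=Y_0=I$, $X_i=W_{-1}W_{-2}\cdots W_{-i}$ and $Y_j=W_j\cdots W_2W_1$. Then, for $1\le d\le\tau$,
\begin{equation}\label{eq:identity}
W_0^d=\sum_{i=0}^{d-1}Y_{d-1-i}W_0X_i-\sum_{i=1}^{d-1}Y_{d-i}X_i .
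\end{equation}
\end{lemma}
\begin{proof}
There are $a,b\ge0$ with $a+b=d-1$ such that $W_j=W_0$ for $-a\le j\le b$. Denote the terms of the two sums by $F_i$ and $G_i$. If $1\le i\le a$, then $X_i=W_0X_{i-1}$, so $G_i=F_{i-1}$. If $i>a$, then $Y_{d-i}=Y_{d-1-i}W_0$, so $G_i=F_i$. Only $F_a=W_0^d$ is left.
\end{proof}

Every product in \eqref{eq:identity} uses the graphs in chronological order. The agents compute the vectors $X_ip$ in parallel during the $\tau-1$ rounds before $k_0$, and the vectors $W_0X_ip$ in round $k_0$. By \eqref{eq:identity}, $Q(L(k_0))p=\sum_{j<\tau}Y_jp^{(j)}$, where each $p^{(j)}$ is a fixed linear combination of these vectors. This sum is computed in the next $\tau-1$ rounds. One iteration of \eqref{eq:alg} thus takes $2\tau-1$ rounds and one gradient evaluation, and each message has at most $\tau$ vectors. The estimate $\hat x_i(k)$ is the latest value of $x_i$.

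\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:cost} and~\ref{ass:graph}, algorithm \eqref{eq:alg}, \eqref{eq:input} with this mechanism is linear and satisfies $M_N(k)\le1+2\sqrt\kappa$ for all $N$ and $k$. Moreover,
\[
e(k)\le2\sqrt\kappa\Big(1+\frac{\min\{\Lambda,\sqrt\kappa\}}{4\kappa}\Big)^{-\frac12\lfloor k/(2\tau-1)\rfloor}.
\]
The algorithm also converges linearly if all graphs are $\chi'$-connected for some other finite $\chi'$.
\end{theorem}
\begin{proof}
On scalar quadratics, $g_i=(h_i-\mu)w_i-b_i$. Including $b_i$ and the intermediate vectors in the state gives the form \eqref{eq:linear}.

By \eqref{eq:cheb}, $Q(0)=1$, and $0\le Q<1$ on $(0,1]$. Hence Lemma~\ref{lem:conv} applies with $q=0$ on every network, which bounds the gain. It applies with some $q>0$ if all graphs are $\chi'$-connected. On $[1/\chi,1]$ we have $Q\le1/(1+\Lambda)$, and thus $Q(1-Q)\ge\Lambda Q^2$. Therefore \eqref{eq:sector} holds with $q=\Lambda$ on $\chi$-connected graphs.
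\end{proof}

\begin{remark}
If switching occurs only at multiples of $\tau$, then $\tau$ rounds with one vector per message suffice for an iteration. For $\tau=1$, \eqref{eq:Q} reduces to $\Pi=I-L$, so the algorithm uses only $\mu$ and $l$. This choice is also stable on switching balanced digraphs with degrees at most $1/2$. Indeed, $I-2L$ is then doubly stochastic, and the left side of \eqref{eq:sector} equals $\frac14(\|p\|^2-\|(I-2L)p\|^2)\ge0$.
\end{remark}

\section{Limit of Linear Algorithms}
In this section, we show that no linear algorithm improves the order of the rate in Theorem~\ref{thm:upper} when $\Lambda\le\sqrt\kappa$, unless it loses stability. The idea is that a well-connected network can produce the same average response as a network in which most agents are isolated.

Fix a linear algorithm and a horizon $k\ge1$, and let $n=\lceil k/\tau\rceil$. We use scalar quadratic costs of two types: $h_i=\mu$ (type $0$) and $h_i=l$ (type $1$). Let $N_0,N_1\ge1$ be the numbers of agents of each type, and let $P_0,P_1$ be the corresponding diagonal projections. We identify a graph with the matrix $W=I-L$.

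\subsection{Average Response}
A \emph{word} is a sequence $s=(s_0,\ldots,s_d)\in\{0,1\}^{d+1}$ with $0\le d\le\tau$. Put
\[
W[s]=P_{s_d}WP_{s_{d-1}}\cdots WP_{s_0}.
\]
Suppose that the graph equals $W_j$ during the $j$th block of $\tau$ rounds. Expanding \eqref{eq:linear} and inserting $I=P_0+P_1$ between factors gives
\begin{equation}\label{eq:expand}
\hat x(k)=\sum_{s^1,\ldots,s^n}c(s^1,\ldots,s^n)\,W_n[s^n]\cdots W_1[s^1]\,b .
\end{equation}
The coefficients do not depend on $N$, the types or the graphs. For a complex function $\phi$ on words, define
\[
\Phi(\phi)=\mu\sum c(s^1,\ldots,s^n)\,\phi(s^1)\cdots\phi(s^n).
\]
This sum is over the tuples in which $s^1$ begins with $0$, $s^n$ ends with $0$, and each word begins with the last letter of its predecessor. For a graph $W$ and a complex diagonal matrix $D$, let
\[
\phi_{W,D}(s)=\frac{\one^TDW[s]\one}{N_{s_d}} .
\]

\begin{lemma}\label{lem:average}
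Let $W$ be a normalized graph on $N$ agents.
\begin{enumerate}
\item[(i)] If $W$ is $\chi$-connected, then
\[
\Big|\Phi(\phi_{W,I})-\frac1{1+\kappa N_1/N_0}\Big|\le e(k).
\]
\item[(ii)] If $K\ge3$ is an integer and $|D_{ii}|\le\cos(\pi/K)$ for all $i$, then $|\Phi(\phi_{W,D})|\le M_{KN}(k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $O_1,\ldots,O_n$ be independent random permutation matrices that preserve the types and have a common mean $\bar O$. Put $\Sigma_0=I$ and $\Sigma_j=O_j\Sigma_{j-1}$. Use the relabeled graph $W_j=\Sigma_{j-1}^TW\Sigma_{j-1}$ in block $j$. Every realization satisfies Assumption~\ref{ass:graph}. Since $\Sigma_jW_j[s]=O_jW[s]\Sigma_{j-1}$, independence and \eqref{eq:expand} give
\begin{equation}\label{eq:mean}
\mathbb E[\Sigma_n\hat x(k)]=\sum c(s^1,\ldots,s^n)\,\bar OW[s^n]\cdots\bar OW[s^1]\,b .
\end{equation}
Let $\bar J$ be the matrix that averages within each type. Then $\bar JDW[s]$ maps $P_{s_0}\one$ to $\phi_{W,D}(s)P_{s_d}\one$, and it maps $P_{1-s_0}\one$ to zero.

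For (i), take uniformly random type-preserving permutations, so that $\bar O=\bar J$. Take $b=\mu P_0\one$. Then $R=\sqrt{N_0}$ and $x^*=1/(1+\kappa N_1/N_0)$. By \eqref{eq:mean},
\[
P_0\,\mathbb E[\Sigma_n(\hat x(k)-x^*\one)]=\big(\Phi(\phi_{W,I})-x^*\big)P_0\one .
\]
The left side has norm at most $e(k)\sqrt{N_0}$, which proves (i).

For (ii), apply \eqref{eq:mean} to $K$ disjoint copies of the graph, that is, to $W\otimes I_K$. Let $\gamma=(e^{2\pi\mathrm ij/K})_{j=0}^{K-1}$. A cyclic shift multiplies $\gamma$ by a $K$th root of unity, and the convex hull of these roots contains every $D_{ii}$. Define the random permutation in two independent steps. First, for each $i$, shift the $K$ copies of agent $i$ cyclically by a random amount whose multiplier has mean $D_{ii}$. Then permute the indices $i$ uniformly within each type. Its mean satisfies $\bar O(v\otimes\gamma)=(\bar JDv)\otimes\gamma$ for all $v\in\mathbb C^N$.

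With $b=\mu(P_0\one)\otimes\gamma$, the type-$0$ part of \eqref{eq:mean} is therefore $\Phi(\phi_{W,D})b/\mu$. For every realization, $b\mapsto\hat x(k)$ is a real linear map of norm at most $M_{KN}(k)/\mu$. It has the same norm on complex vectors, and (ii) follows.
\end{proof}

\subsection{Networks With the Same Response}
We now construct a family of graphs on which $\phi_{W,I}$ depends affinely on $N_1/N_0$. We use the duality between Chebyshev approximation and moment matching, familiar from statistical lower bounds \cite{wy}, and the spectral representation of birth--death chains \cite{km}. Let $\iota(s)=1$ if all letters of $s$ are $0$, and $\iota(s)=0$ otherwise.

\begin{lemma}\label{lem:match}
For every $\Lambda'>\Lambda$, there are $\zeta^*>1/\Lambda'$ and a real function $\psi$ on words such that the functions
\begin{equation}\label{eq:phizeta}
\phi_\zeta(s)=\begin{cases}\psi(s),&s_d=1,\\ \iota(s)+\zeta\,\big(\iota(s)+\psi(s)\big),&s_d=0,\end{cases}
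\end{equation}
have the following properties.
\begin{enumerate}
\item[(i)] There is a normalized graph $W^*$, with an assignment of types, such that $\phi_{W^*,I}=\phi_{\zeta^*}$.
\item[(ii)] For every $\zeta\in(0,\zeta^*]$, there is a sequence of $\chi$-connected graphs, with assignments of types, along which $N_1/N_0\to\zeta$ and $\phi_{W,I}\to\phi_\zeta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Omega=(0,1-1/\chi)$. Call a symmetric tridiagonal matrix $H$ of size at least two a \emph{chain} if its subdiagonal entries are positive, one eigenvalue is $1$, and the others lie in $\Omega$. A chain is positive definite, so its diagonal is positive. By the Perron--Frobenius theorem, $Hv=v$ for a positive unit vector $v$. Let $\mathbf e$ be the first coordinate vector. The \emph{spectral measure} $\varpi$ of $H$ is the probability measure on its eigenvalues with moments $\mathbf e^TH^j\mathbf e$. Its mass at $1$ is $t=v_1^2$.

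Conversely, let $\varpi$ be a finitely supported probability measure on $\Omega\cup\{1\}$ with $0<\varpi(\{1\})<1$. By the three-term recurrence, multiplication by the variable in the basis of orthonormal polynomials of $\varpi$ is a chain. Its spectral measure is $\varpi$.

\emph{Step 1: The response of a chain.} Give the first coordinate type $1$ and the others type $0$. Define
\[
\phi_H(s)=\frac{v^TH[s]v}{\|P_{s_d}v\|^2}.
\]
Substitute $P_1=\mathbf e\mathbf e^T$ and $P_0=I-\mathbf e\mathbf e^T$ in the numerator and expand. Since $v^TH^jv=1$ and $v^TH^j\mathbf e=\sqrt t$, the numerator equals $\iota(s)+t\psi(s)$. Here $\psi(s)$ depends only on the moments of $\varpi$ of orders at most $\tau$. Dividing by $t$ or by $1-t$ shows that $\phi_H$ has the form \eqref{eq:phizeta} with $\zeta=t/(1-t)$.

\emph{Step 2: From chains to graphs.} Call a chain \emph{rational} if $v_a^2=n_a/N$ for positive integers $n_a$ and $N$. Split $N$ agents into groups of sizes $n_a$, and give the first group type $1$ and the others type $0$. Let the columns of $Z$ be the indicator vectors of the groups, scaled to unit norm. The matrix $W=ZHZ^T$ is symmetric with nonnegative entries, and $W\one=\one$ because $\one=\sqrt NZv$. Its eigenvalues are those of $H$, together with zeros. Thus $W$ is a $\chi$-connected graph with $\phi_{W,I}=\phi_H$ and $N_1/N_0=t/(1-t)$.

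Every chain is a limit of rational chains. To see this, replace $v$ by a nearby positive unit vector $\tilde v$ whose entries have rational squares. Keep the off-diagonal entries, and adjust the diagonal so that $\tilde H\tilde v=\tilde v$. Then $\tilde H\to H$ as $\tilde v\to v$, and the other eigenvalues stay in the open interval $\Omega$.

\emph{Step 3: Matching the moments.} Take a closed interval in $\Omega$. Let $\tilde T$ be $T_\tau$ transferred affinely to this interval, with extremal points $\omega_0>\cdots>\omega_\tau$ and $\tilde T(\omega_j)=(-1)^j$. By Lagrange interpolation, every polynomial $F$ of degree at most $\tau$ satisfies
\[
F(1)=\sum_{j=0}^\tau(-1)^j\ell_jF(\omega_j)
\]
with fixed numbers $\ell_j>0$. Taking $F=1$ and $F=\tilde T$ gives $\sum_{j\text{ odd}}\ell_j=(\tilde T(1)-1)/2$. By \eqref{eq:cheb}, this tends to $\Lambda$ as the interval exhausts $\Omega$. For $\eta>0$, the two measures
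\[
\delta_1+\sum_{j\text{ odd}}\ell_j\delta_{\omega_j}+\eta\sum_j\delta_{\omega_j},\qquad
\sum_{j\text{ even}}\ell_j\delta_{\omega_j}+\eta\sum_j\delta_{\omega_j}
\]
have equal moments of orders $0,\ldots,\tau$. Normalize them to probability measures $\varpi_1$ and $\varpi_0$. Put $t^*=\varpi_1(\{1\})$ and $\zeta^*=t^*/(1-t^*)$. Then
\[
1/\zeta^*=\sum_{j\text{ odd}}\ell_j+\eta(\tau+1),
\]
which is less than $\Lambda'$ for a large enough interval and a small enough $\eta$.

Replace the chain of $\varpi_1$ by a nearby rational chain, and redefine $\varpi_1,t^*,\zeta^*$ accordingly. Then adjust the $\tau+1$ weights of $\varpi_0$ to restore equality of the moments. This is a nonsingular Vandermonde system. For a small perturbation, the weights stay positive and $1/\zeta^*<\Lambda'$ still holds.

Let $\psi$ be given by these common moments. Steps 1 and 2 prove (i). For $\zeta\in(0,\zeta^*]$, put $t=\zeta/(1+\zeta)$. The measure $\frac t{t^*}\varpi_1+(1-\frac t{t^*})\varpi_0$ has the same moments and has mass $t$ at $1$. Its chain satisfies $\phi_H=\phi_\zeta$, and its rational approximations prove (ii).
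\end{proof}

\subsection{Optimal Rate}
The next theorem bounds the product of the error and the gain from below. Its last step uses Hadamard's three-circle theorem, which plays a similar role in \cite{ms}.

\begin{theorem}\label{thm:lower}
Suppose that $\Lambda<\kappa$. There is a network size $N^*$, depending only on $\kappa$, $\chi$ and $\tau$, such that every linear algorithm satisfies
\begin{equation}\label{eq:tradeoff}
e(k)\,M_{N^*}(k)\ge\frac1{22}\exp\Big(-\frac{20\Lambda}\kappa\Big\lceil\frac k\tau\Big\rceil\Big)
\end{equation}
for all $k\ge1$. This remains true if the error and the gain are evaluated only on scalar quadratic costs, with switching only at multiples of $\tau$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:match} with $\Lambda'=\min\{\kappa,1.05\Lambda\}$. The function $F(\zeta)=\Phi(\phi_\zeta)$ is a polynomial in $\zeta\in\mathbb C$. Since $\zeta^*>1/\kappa$, Lemma~\ref{lem:average}(i), Lemma~\ref{lem:match}(ii) and continuity give
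\begin{equation}\label{eq:real}
\Big|F(\zeta)-\frac1{1+\kappa\zeta}\Big|\le e(k),\qquad 0\le\zeta\le\frac1\kappa .
\end{equation}

We next bound $F$ on a disc. Choose a rational number $a$ with $9/(\kappa\zeta^*)\le a\le9.5\Lambda/\kappa$. Choose $K\ge3$ so large that
\[
\rho:=\frac{1+2a}{\cos(\pi/K)}\le e^{20\Lambda/\kappa}.
\]
Form a graph $W$ from disjoint copies of $W^*$ and from isolated agents of type $0$. Choose their numbers so that a fraction $\varepsilon=a/(1+2a)$ of the type-$0$ agents belongs to the copies. Let $N^*$ be $K$ times the size of $W$. It depends neither on $k$ nor on the algorithm.

Given $|\zeta|\le9/\kappa$, put $\sigma=\zeta/\zeta^*$, so that $|\sigma|\le a$. Define
\[
\rho D_{ii}=\begin{cases}
1,&i\text{ has type }1,\\
\sigma/\varepsilon,&i\text{ has type $0$ and is in a copy},\\
(1-\sigma)/(1-\varepsilon),&i\text{ is isolated}.
\end{cases}
\]
All three values have modulus at most $1+2a$, so $|D_{ii}|\le\cos(\pi/K)$. If $s$ ends with $1$, then $\rho\,\phi_{W,D}(s)=\psi(s)$. The entry of $W[s]\one$ at an isolated agent is $\iota(s)$. Hence, if $s$ ends with $0$,
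\[
\rho\,\phi_{W,D}(s)=\sigma\phi_{\zeta^*}(s)+(1-\sigma)\iota(s)=\phi_\zeta(s).
\]
Thus $\phi_\zeta=\rho\,\phi_{W,D}$. Since $\Phi$ is homogeneous of degree $n$, Lemma~\ref{lem:average}(ii) gives
\begin{equation}\label{eq:disc}
|F(\zeta)|\le\rho^nM_{N^*}(k),\qquad|\zeta|\le9/\kappa .
\end{equation}

Finally, let $\zeta(\omega)=(2-\omega-\omega^{-1})/(4\kappa)$ and
\[
G(\omega)=\big(1+\kappa\zeta(\omega)\big)F(\zeta(\omega))-1 ,
\]
which is holomorphic for $\omega\ne0$. Put $\varrho=3+\sqrt8$, so that $\varrho+\varrho^{-1}=6$ and $\varrho^2+\varrho^{-2}=34$. On $|\omega|=1$ we have $\zeta\in[0,1/\kappa]$, and \eqref{eq:real} gives $|G|\le2e(k)$. On $|\omega|=\varrho^2$ we have $|\zeta|\le9/\kappa$, and \eqref{eq:disc} gives $|G|\le11\rho^nM_{N^*}(k)$. At $\omega=\varrho$ we have $\zeta=-1/\kappa$ and $G=-1$. By the three-circle theorem, $\ln\max_{|\omega|=x}|G|$ is a convex function of $\ln x$. Therefore
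\[
1=|G(\varrho)|^2\le22\,e(k)\,\rho^nM_{N^*}(k),
\]
which implies \eqref{eq:tradeoff}. Only the stated costs and switching instants were used.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:cost} and~\ref{ass:graph}, if $\Lambda<\kappa$, the optimal rate of unconditionally stable linear algorithms satisfies
\[
\frac{\min\{\Lambda,\sqrt\kappa\}}{20\,\tau\kappa}\le r^*\le\frac{20\,\Lambda}{\tau\kappa}.
\]
In particular, if $\Lambda\le\sqrt\kappa$, then
\[
\frac1{r^*}=\Theta\bigg(\frac{\tau\kappa}{\sinh^2\big(\tau\artanh\chi^{-1/2}\big)}\bigg)
\]
with absolute constants.
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{eq:tradeoff}, since $M_{N^*}(k)$ is bounded in $k$. The lower bound follows from Theorem~\ref{thm:upper} and the inequality $\ln(1+c)\ge\frac45c$ for $0\le c\le\frac14$.
\end{proof}

\begin{remark}
Fix $\chi$ and $\delta\in(0,1]$, and let $\tau=\lceil\delta\ln\kappa/(4\alpha)\rceil$. As $\kappa\to\infty$, we have $\Lambda=\Theta(\kappa^{\delta/2})$, and Theorem~\ref{thm:main} gives
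\[
1/r^*=\Theta\big(\kappa^{1-\delta/2}\ln\kappa\big),
\]
with constants depending on $\chi$ and $\delta$. For longer dwell times, one can keep using the algorithm designed for $\delta=1$. It takes $O(\sqrt{\kappa\chi}\ln\kappa)$ rounds per digit, within a logarithmic factor of the fixed-graph optimum \cite{scaman}. We do not determine when this factor can be removed.
\end{remark}

\begin{remark}
For $\tau=1$, \eqref{eq:tradeoff} holds even if the error is measured only on \emph{fixed} $\chi$-connected graphs. Indeed, each $W[s]$ then contains at most one factor $W$. The fixed graph $\bar JW\bar J$ is $\chi$-connected and produces the right side of \eqref{eq:mean} in the proof of Lemma~\ref{lem:average}(i). Consequently, a linear algorithm whose rate on fixed graphs exceeds $20/(\kappa(\chi-1))$ has exponentially growing gain under switching. The instability found in \cite{svl} for one algorithm is thus shared by every sufficiently fast linear algorithm.
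\end{remark}

\section{Numerical Example}
In this section, we evaluate the construction and the bounds. No simulation is involved.

\noindent\textbf{Moment matching}: Let $\chi=\tau=2$, so that $\Lambda=8$. In the limit of Step~3 of Lemma~\ref{lem:match}, the interpolation formula is $F(1)=6F(\frac12)-8F(\frac14)+3F(0)$. It gives
\[
\varpi_1=\tfrac19\delta_1+\tfrac89\delta_{1/4},\qquad\varpi_0=\tfrac23\delta_{1/2}+\tfrac13\delta_0 .
\]
Both measures have first moment $1/3$ and second moment $1/6$. The first belongs to the nine-agent graph $W^*=\frac14I+\frac34J$ with one agent of type $1$. Hence a large well-connected network can respond, on average over two rounds, as if each type-$1$ agent met only eight others and all remaining agents were isolated.

\noindent\textbf{Effect of the dwell time}: Let $\kappa=10^6$ and $\chi=100$. In each row below, $\Lambda\le\sqrt\kappa$, so the last column equals $1/r^*$ up to a factor of $20$.
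\begin{center}
\begin{tabular}{r|c|c}
$\tau$ & $\Lambda$ & $\tau\kappa/\Lambda$\\ \hline
$1$ & $0.0101$ & $9.9\times10^7$\\
$10$ & $1.39$ & $7.2\times10^6$\\
$20$ & $13.3$ & $1.5\times10^6$\\
$40$ & $765$ & $5.2\times10^4$
\end{tabular}
\end{center}
Without the stability requirement, the corresponding orders are $\chi\sqrt\kappa=10^5$ under arbitrary switching and $\sqrt{\kappa\chi}=10^4$ on a fixed graph.

\section{Conclusion}
We have determined, up to absolute constants, the optimal rate of unconditionally stable linear algorithms over switching undirected graphs, for all dwell times with $\Lambda\le\sqrt\kappa$. An IFP-based algorithm attains it. In this range, passivity-based design therefore loses at most a constant factor against any other linear design with the same stability guarantee.

\end{document}
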